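\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Correcting Arbitrary Intersectional Bias\\ with Logarithmically Many Unbiased Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from data in which positive examples are dropped at a separate unknown rate on each of the $2^k$ intersections of $k$ groups. The rates need not be related to one another, provided that every intersection is retained with probability at least $\beta$. Group memberships may be dependent: they follow an unknown high-temperature Markov random field of any fixed order. We show that, for large $k$, the number of unbiased examples needed to recover their true distribution within total variation $\eps$ is
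\[
\Theta\big(\ln^2(1/\beta)\,\ln k\,/\,\eps^4\big).
\]
For fixed $\beta$ and $\eps$, this is achieved in polynomial time from polynomially many biased examples. The same number of unbiased examples is sufficient for agnostic learning of any class of finite VC dimension, and necessary for halfspaces. If either the high-temperature condition or the floor on the rates is removed, polynomially many unbiased examples are needed for recovery. The main tools are a junta theorem for nearly bounded polynomials of dependent variables and a spectral method for fitting a model to arbitrarily filtered data.
\end{abstract}

\section{Introduction}

Intersectionality, a term due to Crenshaw \cite{crenshaw}, concerns the disadvantage faced by people who belong to several groups at once. It has an \emph{additive} reading, on which the effects of the separate memberships accumulate, and an \emph{interactive} reading, on which a combination of memberships has an effect of its own \cite{curry}. Diana and Tolbert \cite{DT} turned the additive reading into a learning problem. Positive examples are filtered out of a large dataset at group-dependent rates, and the learner also holds a small unbiased dataset. Three independence assumptions make the retention rate of an intersection a normalized product of the rates of its groups, so that only $k+1$ numbers have to be estimated.

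The interactive reading allows no such formula. A college may pass over qualified Black men at a rate that cannot be predicted from its treatment of Black applicants and of men. With $k$ groups there are then $2^k$ unrelated rates, and a small unbiased sample, such as a year of open admissions, contains nobody from most intersections. One might expect the biased data to be of no use for estimating who the qualified applicants are. Without it, even a model with only pairwise dependence between groups takes order $k^2/\eps^2$ unbiased examples to learn \cite{DMR}.

We show that order $\ln k$ unbiased examples are enough. The reason is that a bounded filter cannot disguise one low-order model as another in many ways. If two such models could both have produced the biased data, their log-likelihood ratio is a bounded polynomial of low degree. We prove that a polynomial of this kind essentially depends on a number of groups that does not grow with $k$. The unbiased sample only has to find these groups and correct the model on them.

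\subsection{Related Work}

Blum and Stangl \cite{BS} showed that a fairness constraint can undo underrepresentation of one of two disjoint groups, and Sharma and Deshpande \cite{SD} extended this to more general distributions. Diana and Tolbert \cite{DT} treat overlapping groups with a second, unbiased batch, and ask for their independence assumptions to be weakened. Their stated unbiased sample size scales as $\eps^{-2}$ and is polynomial in a bound on the largest weight.

Combining trusted and untrusted data is the semi-verified model of Charikar, Steinhardt and Valiant \cite{CSV}. The closest result to ours is due to Chen, Compton, Kane and Li \cite{CCKL}. When a $\beta$ fraction of the untrusted data comes from a Gaussian with identity covariance, they learn its mean from $O(\ln^2(1/\beta)/\eps^4)$ trusted points. We follow their plan of building a short list of candidates and choosing from it with the trusted data. Their corruption model is broader than ours, while their distribution has known, independent noise. Their running time has a term doubly exponential in $\ln^2(1/\beta)/\eps^2$.

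Arbitrary selection with a floor is also called realizable contamination \cite{Ma}. Gaussian parameters can be estimated in that model from the tails or high moments of the biased data \cite{Ma,DKP,VPHK}, an idea that we also use. For group indicators the parameters are not identifiable from biased data, even when $k=1$. Work on truncated Gaussian and Boolean product distributions \cite{KTZ,FKT,CP} restricts the filter or assumes access to it. Robust learning of Ising models \cite{DKSS} tolerates a small fraction of corrupted points, with an error that grows with that fraction.

Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO} proved that nearly bounded low-degree polynomials are close to juntas under the uniform distribution; see also \cite{OZ}. Eskenazis and Ivanisvili \cite{EI} showed that bounded ones can be learned from logarithmically many examples. We extend the junta theorem to dependent variables through the Edwards--Sokal coupling \cite{ES}.

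\subsection{Contributions and Novelty}

Theorem~\ref{thm:main} corrects arbitrary intersectional rates, with unknown dependence among the groups, from an unbiased sample that is logarithmic in $k$ and polylogarithmic in the largest weight $1/\beta$. We know of no earlier guarantee for arbitrary rates with $o(k)$ unbiased examples, even for independent groups. Theorem~\ref{thm:pac} transfers the result to classification.

Theorem~\ref{thm:lower} shows that the dependence on $k$, $\beta$ and $\eps$ is optimal for large $k$. For independent groups it also determines the biased sample size, up to a constant in the exponent. Theorem~\ref{thm:necessary} shows that neither weak dependence nor the floor can be dropped in general. Theorem~\ref{thm:nofloor} shows that the floor can be dropped for independent groups. All proofs are in the Appendix.

\section{Preliminaries and Model Overview}

Let $\cD$ be a distribution on $\mathcal X\times\{0,1\}$, and let $G_1,\dots,G_k\subseteq\mathcal X$ be groups, with $k\ge2$. The \emph{profile} $z(\mathbf x)\in\{\pm1\}^k$ has $z_i=1$ exactly when $\mathbf x\in G_i$. Let $P$ be the law of the profile of a positive example. The loss of a classifier is $L_\cD(h)=\Pr_\cD[h(\mathbf x)\ne y]$.

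We identify measures on $\{\pm1\}^k$ with their mass functions, so $\TV(P,P')=\frac12\|P-P'\|_1$. Write $\chi_S(z)=\prod_{i\in S}z_i$ and $\partial_iF(z)=\frac12(F(z^{i\to1})-F(z^{i\to-1}))$. Polynomials on the cube are taken in multilinear form.

\subsection{Dependence Among the Groups}

\begin{ass}[Bounded Order and Strength]\label{ass:mrf}
For an integer $r\ge1$ and some $\lambda\ge1$, we have $P=P_\theta$, where
\[
P_\theta(z)\propto\exp\Big(\sum_{1\le|S|\le r}\theta_S\chi_S(z)\Big),\qquad \max_i\sum_{S\ni i}|\theta_S|\le\lambda .
\]
\end{ass}

\begin{ass}[Weak Dependence]\label{ass:poincare}
For some $\kappa\ge1$ and all $F$, $\Var_PF\le\kappa\sum_i\E_P(\partial_iF)^2$.
\end{ass}

Call $\theta$ \emph{admissible} if $P_\theta$ satisfies both assumptions. The learner knows $r,\lambda,\kappa$ and a set $\Theta$ of admissible parameters that contains $\theta$. This may be the set of all of them. Let $N=O(k^r)$ be the number of parameters.

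\paragraph{Justification of the Assumptions:}
They hold in the following standard cases. Each defines a convex set $\Theta$, and none requires knowing which groups interact.
\begin{itemize}
\item \textbf{Independent groups} with frequencies bounded away from $0$ and $1$. Here $r=\kappa=1$.
\item \textbf{Dobrushin's condition.} If Assumption~\ref{ass:mrf} holds and $\sum_{S\ni i}(|S|-1)|\theta_S|\le1-\alpha$ for every $i$, then $\kappa=1/\alpha$ works \cite{Wu}.
\item \textbf{The spectral condition.} If Assumption~\ref{ass:mrf} holds with $r=2$ and the eigenvalues of the interaction matrix lie in an interval of length $1-\alpha$, then $\kappa=1/\alpha$ works \cite{EKZ}.
\end{itemize}
Nothing is assumed about the negative examples, or about the law of $\mathbf x$ given its profile.

\subsection{The Biased Distribution}

Negative examples are always kept. A positive example with profile $z$ is kept with an unknown probability $s(z)$. Let $\cD_\beta$ be the law of a kept example. The profile of a kept positive example has law
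\[
Q(z)=s(z)P(z)/\beta_0,\qquad\text{where }\beta_0=\E_Ps .
\]

\begin{ass}[Retention Floor]\label{ass:floor}
For a known $\beta\in(0,1/e]$, we have $s(z)\in[\beta,1]$ for all $z$.
\end{ass}

The $2^k$ values of $s$ are otherwise arbitrary. It follows that
\begin{equation}\label{eq:sandwich}
\beta P(z)\le Q(z)\le P(z)/\beta\qquad\text{for all }z .
\end{equation}
Put $L=\ln(1/\beta)\ge1$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $r,\lambda,\kappa$ and may change from line to line.

\section{Algorithm Overview}

Fix $0<\eps\le L^{-r}$. A larger target error is handled by running the algorithm with $\eps=L^{-r}$. Set
\[
K=\lceil C_0L^2/\eps^2\rceil,\qquad \ell=170L,\qquad \tau=e^{-C_1K},
\]
where $C_1\ge1$ comes from Lemma~\ref{lem:junta} and $C_0$ is a large constant chosen last.

\begin{definition}[Anchor]
An \emph{anchor} is a distribution $P'=P_{\theta'}$, with $\theta'\in\Theta$, such that $f=\ln(P/P')$ satisfies $P\{|f|>\ell\}+P'\{|f|>\ell\}\le\tau$.
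\end{definition}

An anchor may be far from $P$ in total variation, but it can be repaired by a correction involving $K$ groups. Let $\cN$ be the set of polynomials of degree at most $r$ that depend on at most $K$ coordinates and whose coefficients are multiples of $K^{-r-1}$ of absolute value at most $K^{r+1}$. Then
\begin{equation}\label{eq:net}
\ln|\cN|=O\big(K\ln(2+k/K)+K^r\ln K\big).
\end{equation}

\paragraph{Algorithm 1 (Anchor and Repair).}
\begin{enumerate}
\item Find an anchor $P'$ from the biased data alone, by Lemma~\ref{lem:anchor1} or Lemma~\ref{lem:anchor2}.
\item For each $g\in\cN$, form the measure $\mu_g=e^{\bar g}P'$, where $\bar g$ is $g$ clipped to $[-\ell,\ell]$.
\item Use the unbiased data to select one $\mu_g$ by Lemma~\ref{lem:select}. Normalize it and return the result $\widehat P$.
\end{enumerate}

\subsection{Theorem Overview}

\begin{theorem}\label{thm:main}
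Under Assumptions~\ref{ass:mrf}--\ref{ass:floor}, Algorithm~1 achieves $\TV(\widehat P,P)\le\eps$ with probability at least $1-\delta$ from
\[
m=O\Big(\frac{K\ln(2+k/K)+K^r\ln K+\ln(1/\delta)}{\eps^2}\Big)
\quad\text{and}\quad
m_\beta=e^{O(K)}\big(k^r+\ln(1/\delta)\big)
\]
independent draws from $P$ and $Q$, respectively.

Suppose also that $\Theta$ is closed and convex, with a polynomial-time Euclidean projection. Then, with the same $m$ and with $m_\beta=k^{O(K)}\ln(2/\delta)$, the algorithm runs in time $\big(k^Ke^{K^r\ln K}\ln(2/\delta)\big)^{O(1)}$ in real arithmetic.
\end{theorem}

Once $k$ is large in terms of $\beta$, $\eps$ and $\delta$, the bound reads $m=O(L^2\ln k/\eps^4)$. The order of the interactions then affects only the constant.

\subsection{Implications for Agnostic PAC Learning}

\begin{theorem}\label{thm:pac}
Suppose Assumptions~\ref{ass:mrf}--\ref{ass:floor} hold and $p_0=\Pr_\cD[y=1]$ is bounded away from $0$ and $1$; constants may depend on this bound. Let $\cH$ have VC dimension $d$, and let $m,m_\beta$ be as in Theorem~\ref{thm:main}. Using $O(m)$ examples from $\cD$, a learner can return $\hat h\in\cH$ with
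\[
L_\cD(\hat h)\le\inf_{h\in\cH}L_\cD(h)+O(\eps)
\]
with probability at least $1-\delta$, in each of the following cases.
\begin{enumerate}
\item[(a)] The classifiers depend only on the profile, and $O(m_\beta/\beta+(d+\ln(1/\delta))/\eps^2)$ examples from $\cD_\beta$ are used.
\item[(b)] The features are arbitrary, the learner knows a finite family $\cR$ of functions $\{\pm1\}^k\to[\beta,1]$ containing some $\tilde s$ with $\|\ln(\tilde s/s)\|_\infty\le\eps$, and the number of examples used from $\cD_\beta$ is
\[
O\Big(\frac{m_\beta}{\beta}+\frac{d+\ln|\cR|+\ln(2L/(\eps\delta))}{\beta^3\eps^2}\Big).
\]
\end{enumerate}
\end{theorem}

In case (a), the rates are unrestricted and the biased sample is polynomial in $k$ and $d$ for fixed $\beta,\eps$. In case (b), all possible rates are covered by a family with $\ln|\cR|\le2^k\ln(1+L/\eps)$, and rates computed by circuits of polynomial size are covered with $\ln|\cR|$ polynomial in $k$. Neither $d$ nor $\cR$ affects the unbiased sample size.

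\section{Optimality and the Role of the Assumptions}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $k\ge C$ and $\eps\le c$. Let $\mathcal X=\{\pm1\}^k$ and $p_0=1/2$. Let negative examples be uniform, and let $P$ be an unknown product distribution with means in $[-1/2,1/2]$. Suppose a learner uses $m$ examples from $\cD$ and $m_\beta$ from $\cD_\beta$ and, for every such $P$ and every $s$ satisfying Assumption~\ref{ass:floor}, comes within $\eps$ of the loss of the best halfspace with probability at least $2/3$. Then, with $K_*=\min\{k,L^2/\eps^2\}$,
\[
\text{(i)}\quad m\ge c\,\frac{K_*\ln(2k/K_*)}{\eps^2},
\qquad\qquad
\text{(ii)}\quad m\eps^2+m_\beta e^{-cL^2/\eps^2}\ge ck .
\]
The same bounds hold for estimating $P$ within total variation $\eps$.
\end{theorem}

Bound (i) matches Theorem~\ref{thm:main} for every $r$ and all large $k$, however much biased data is available. For independent groups and $k\ge K^2$, the two theorems describe both batches. A learner must either use order $k/\eps^2$ unbiased examples, or use order $K\ln k/\eps^2$ unbiased examples together with $ke^{\Theta(K)}$ biased ones. In particular, the exponential dependence of $m_\beta$ on $1/\eps^2$ cannot be avoided.

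\begin{theorem}\label{thm:necessary}
There is an absolute constant $c>0$ such that, for $r=2$ and all large $k$, estimating $P$ within total variation $c$ with probability $2/3$ requires the following numbers of draws from $P$, even if $Q$ is known exactly.
\begin{enumerate}
\item[(a)] At least $k^c$, if Assumption~\ref{ass:poincare} is dropped, already for $\lambda=3$ and $\beta=1/e$.
\item[(b)] At least $ck$, if Assumption~\ref{ass:floor} is replaced by $\beta_0\ge4/5$, already under Dobrushin's condition with $\alpha=3/4$.
\end{enumerate}
\end{theorem}

The second obstruction needs dependence. For independent groups, whole intersections may be deleted.

\begin{theorem}\label{thm:nofloor}
Suppose Assumption~\ref{ass:mrf} holds with $r=1$, and $s:\{\pm1\}^k\to[0,1]$ satisfies only $\beta_0\ge\beta$. For every $\eps\in(0,1)$, one can estimate $P$ within total variation $\eps$, with probability at least $1-\delta$, from $O(L^2\ln k/\eps^4+\ln(1/\delta)/\eps^2)$ draws from $P$ and $k^{O(L^2/\eps^2)}\ln(2/\delta)$ draws from $Q$.
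\end{theorem}

\section{Conclusion}

An additive model of discrimination is not needed to correct underrepresentation with little unbiased data. When groups are weakly dependent and no intersection is erased, $\Theta(\ln^2(1/\beta)\ln k/\eps^4)$ unbiased examples correct any pattern of drop-out rates.

The results have limits. Our constants are large, and we report no experiments. The polynomial-time algorithm uses $k^{O(K)}$ biased examples where $e^{O(K)}k^r$ suffice statistically, and we do not know whether this gap is necessary. We make no claim of efficiency for Theorem~\ref{thm:pac}(b) or Theorem~\ref{thm:nofloor}. When both the features and the rates are unrestricted, our bound on the biased sample for classification is exponential in $k$.

\appendix
\section{Appendix}

\subsection{Discussion and Proof of Theorem~\ref{thm:main}}

\textbf{Part A} proves the junta theorem for admissible distributions. \textbf{Part B} finds an anchor from few biased examples. \textbf{Part C} finds one in polynomial time. \textbf{Part D} repairs the anchor with the unbiased sample.

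We use two facts about a polynomial $f$ of degree at most $r$ under the \emph{uniform} distribution:
\begin{equation}\label{eq:uniform}
\|f\|_2\le e^r\|f\|_1,\qquad\qquad \|f\|_{2q}\le C\|f\|_q\quad(q\ge2).
\end{equation}
The first is \cite[Theorem~9.22]{OD}. For the second, the hypercontractivity theorem \cite{OD} gives $\|T_\rho f\|_{2q}\le\|f\|_q$ for $0\le\rho\le1/\sqrt3$, where $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$. By Lagrange interpolation in $\rho$, $f=T_1f$ is a fixed linear combination of $r+1$ such functions.

\subsubsection{Part A}

In this part $P=P_\theta$ is any admissible distribution, $f$ is any polynomial of degree at most $r$, and $\|\cdot\|_q$ is the $L_q(P)$ norm unless stated otherwise.

\begin{lemma}\label{lem:subcube}
One can couple $z\sim P$ with a random variable $\omega$ that determines a set $I\subseteq[k]$ and the coordinates of $z$ outside $I$, so that $z_I$ is uniform given $\omega$, and $\Pr[i\in I\mid z]\ge e^{-2\lambda}$ for all $i$.
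\end{lemma}

\begin{proof}
This is the coupling of \cite{ES}. Put $W_S(z)=\exp(\theta_S\chi_S(z)+|\theta_S|)\ge1$. Given $z$, mark each $S$ independently with probability $1-1/W_S(z)$. Let $I$ consist of the coordinates in no marked set, and let $\omega$ record the marked sets and $z_{[k]\setminus I}$. The joint probability of $z$ and the marks is proportional to $\prod_{S\text{ marked}}(W_S(z)-1)$, which does not involve $z_I$. Also $\Pr[i\in I\mid z]=\prod_{S\ni i}W_S(z)^{-1}\ge e^{-2\lambda}$.
\end{proof}

Write $\|f\|_{q,\omega}=\E[|f|^q\mid\omega]^{1/q}$.

\begin{lemma}\label{lem:gradient}
If $q\ge2$, $b\in[0,1]^k$ and $\sum_ib_i^2\le q$, then $\sum_ib_i\|\partial_if\|_1\le C\,\E_\omega\|f\|_{q,\omega}$.
\end{lemma}

\begin{proof}
We first work with uniform variables and their norms, using a random restriction as in \cite{DFKO,OZ}. Fix a set $A$ of coordinates. For $i\in A$, let
\[
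a_i=\sum_{S:\,S\cap A=\{i\}}\hat f(S)\chi_{S\setminus\{i\}},
\]
a function of the coordinates outside $A$. Fix those coordinates and define
\[
\varphi(\rho)=\E_{z_A}\Big[f\prod_{i\in A}\big(1+\rho\, b_i\,\mathrm{sgn}(a_i)z_i\big)\Big].
\]
This is a polynomial in $\rho$ of degree at most $r$, with $\varphi'(0)=\sum_{i\in A}b_i|a_i|$.

Let $q'=q/(q-1)\in(1,2]$. For $|x|\le1$, Jensen's inequality under the density $1+xz_i$ gives $\E(1+xz_i)^{q'}\le(1+x^2)^{q'-1}$. For $|\rho|\le1$, the product above therefore has $L_{q'}$ norm at most $\exp(\sum_ib_i^2/q)\le e$. H\"older's inequality and Bernstein's inequality $|\varphi'(0)|\le r\max_{[-1,1]}|\varphi|$ give $\varphi'(0)\le er(\E_{z_A}|f|^q)^{1/q}$. Averaging over the other coordinates and using \eqref{eq:uniform},
\[
\sum_{i\in A}b_i\|a_i\|_2\le C\|f\|_q .
\]
Now choose $A$ uniformly at random. We have $\|a_i\|_2\le\|\partial_if\|_2$ and $\E_A[\I(i\in A)\|a_i\|_2^2]\ge2^{-r}\|\partial_if\|_2^2$. Hence $\E_A[\I(i\in A)\|a_i\|_2]\ge2^{-r}\|\partial_if\|_2$, and so $\sum_ib_i\|\partial_if\|_1\le C\|f\|_q$ for uniform variables.

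For $P$, apply this inequality to the variables $z_I$ given $\omega$, and average. The result is
\[
\sum_ib_i\E[\I(i\in I)|\partial_if|]\le C\,\E_\omega\|f\|_{q,\omega}.
\]
By Lemma~\ref{lem:subcube}, the left side is at least $e^{-2\lambda}\sum_ib_i\E_P|\partial_if|$.
\end{proof}

Under $P$, the Fourier coefficients of $f$ no longer measure its size. We use expected derivatives instead, as in higher-order concentration inequalities \cite{AW}. Let $\partial_S=\prod_{i\in S}\partial_i$, and put
\[
c_S(f)=\E_P\partial_Sf,\qquad [f]^2=\sum_{|S|\le r}c_S(f)^2 .
\]

\begin{lemma}\label{lem:norms}
We have $c[f]\le\|f\|_1\le\|f\|_2\le C[f]$, and $\|f\|_q\le Cq^r\|f\|_2$ for all $q\ge2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gradient} with $q=2$ and unit vectors $b$, and use \eqref{eq:uniform} given $\omega$. This yields $\sum_i\|\partial_if\|_1^2\le C\|f\|_1^2$. Iterating on the derivatives gives $[f]^2\le\sum_S\|\partial_Sf\|_1^2\le C\|f\|_1^2$.

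Conversely, Assumption~\ref{ass:poincare} gives $\|\partial_Sf\|_2^2\le c_S(f)^2+\kappa\sum_{i\notin S}\|\partial_{S\cup\{i\}}f\|_2^2$. Sum over sets of each size, working downward from size $r$, to obtain
\begin{equation}\label{eq:allder}
\sum_S\|\partial_Sf\|_2^2\le C[f]^2 .
\end{equation}

The moment bound follows by a standard argument. Let $F$ take values in a Euclidean space, and put $|\nabla F|^2=\sum_i|\partial_iF|^2$. If $z'$ is $z$ with coordinate $i$ flipped, then
\[
\big|\partial_i|F|^{q/2}\big|\le\tfrac q2\max(|F(z)|,|F(z')|)^{q/2-1}|\partial_iF| .
\]
Since $P(z')\le e^{2\lambda}P(z)$ and $\partial_iF$ does not depend on $z_i$, Assumption~\ref{ass:poincare} applied to $|F|^{q/2}$ gives
\[
\|F\|_q^q\le\|F\|_{q/2}^q+Cq^2\,\E\big[|F|^{q-2}|\nabla F|^2\big].
\]
By H\"older's inequality, $\|F\|_q^2\le\|F\|_{q/2}^2+Cq^2\|\nabla F\|_q^2$. Halving $q$ until it is at most $2$ and summing gives $\|F\|_q\le\|F\|_2+Cq\|\nabla F\|_q$. Apply this to $f,\nabla f,\dots,\nabla^rf$. We have $\nabla^{r+1}f=0$, and $\|\nabla^jf\|_2\le C\|f\|_2$ by \eqref{eq:allder}.
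\end{proof}

\begin{lemma}[Junta theorem]\label{lem:junta}
There is a constant $C_1\ge1$ with the following property. Let $K\ge2$ be any integer and let $\ell>0$. If $P\{|f|>\ell\}\le\tau=e^{-C_1K}$, then $\|f\|_2\le2\ell$, and some polynomial $g$ of degree at most $r$ in at most $K$ coordinates satisfies $\|f-g\|_2\le C\ell/\sqrt K$.
\end{lemma}

\begin{proof}
We have $\|f\|_2\le\ell+\tau^{1/4}\|f\|_4$. For large $C_1$, Lemma~\ref{lem:norms} gives $\|f\|_2\le2\ell$. If $k\le K$, take $g=f$. Assume $k>K$.

By \eqref{eq:uniform} and the Paley--Zygmund inequality for $|f|^K$,
\[
\Pr\big[|f|\ge\tfrac12\|f\|_{K,\omega}\mid\omega\big]\ge e^{-CK}.
\]
Thus $\Pr_\omega[\|f\|_{K,\omega}>2\ell]\le e^{CK}\tau$. By Cauchy--Schwarz and $\|f\|_K\le CK^r\ell$, for large $C_1$,
\[
\E_\omega\|f\|_{K,\omega}\le2\ell+(e^{CK}\tau)^{1/2}\|f\|_K\le3\ell .
\]
Put $\sigma_i=[\partial_if]=(\sum_{S\ni i}c_S(f)^2)^{1/2}$. Lemmas~\ref{lem:gradient} and~\ref{lem:norms} show that $\sum_ib_i\sigma_i\le C\ell$ whenever $b\in[0,1]^k$ and $\sum_ib_i^2\le K$.

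Order the coordinates so that $\sigma_1\ge\sigma_2\ge\cdots$, and let $J=[K]$ and $\rho^2=\sum_{i>K}\sigma_i^2$. Taking $b$ to be the indicator of $J$ gives $\sigma_K\le C\ell/K$. If $\rho>0$, take $b_i=\sigma_i/\max(\sigma_K,\rho/\sqrt K)$ outside $J$ and $b_i=0$ on $J$. This gives $\rho^2\le C\ell\max(\sigma_K,\rho/\sqrt K)$, so $\rho\le C\ell/\sqrt K$.

The map from the coefficients of a polynomial to its expected derivatives is triangular with unit diagonal. Hence there is a polynomial $g$ in $z_J$, of degree at most $r$, with $c_S(g)=c_S(f)$ for all $S\subseteq J$. For every other $S$ we have $c_S(g)=0$. Therefore $[f-g]^2=\sum_{S\not\subseteq J}c_S(f)^2\le\rho^2$, and Lemma~\ref{lem:norms} finishes the proof.
\end{proof}

\subsubsection{Part B}

From now on $K,\ell,\tau$ are as in Section~3. Given $P'=P_{\theta'}$ with $\theta'\in\Theta$, we write $f=\ln(P/P')$. This polynomial has degree at most $r$, and $\|f\|_\infty\le4\lambda k$.

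\begin{lemma}\label{lem:anchor1}
An anchor can be found with probability at least $1-\delta$ from $e^{O(K)}(k^r+\ln(1/\delta))$ draws from $Q$.
\end{lemma}

\begin{proof}
Let $\xi=\beta\tau/16$. The sets $A=\{u>0\}$ with $\deg u\le r$ have VC dimension at most $N+1$. With the stated sample size and probability, the empirical measure $\widehat Q$ is within $\xi$ of $Q$ on all of them. Return any $\theta'\in\Theta$ with
\[
\beta P'(A)-\xi\le\widehat Q(A)\le P'(A)/\beta+\xi\qquad\text{for all such }A .
\]
The true $\theta$ qualifies by \eqref{eq:sandwich}. For $A=\{f>2L+1\}$,
\[
P(A)\le Q(A)/\beta\le P'(A)/\beta^2+2\xi/\beta\le P(A)/e+2\xi/\beta .
\]
Hence $P'(A)\le P(A)\le\tau/4$. The same argument, with $P$ and $P'$ exchanged, applies to $\{f<-2L-1\}$. Finally, $2L+1\le\ell$.
\end{proof}

\subsubsection{Part C}

We replace the tests on sets by tests on squares of polynomials, which can all be checked by an eigenvalue computation. Put
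\[
t=\lceil C_1K\rceil,\qquad R=2rt,\qquad U=(8\lambda k)^{2t},\qquad B=e^2/\beta^2,\qquad \Lambda=B/\beta .
\]

\begin{lemma}\label{lem:moments}
Suppose that every polynomial $u$ with $\deg u\le R$ and $\|u\|_\infty\le U$ satisfies
\begin{equation}\label{eq:compare}
\E_Pu^2\le\Lambda(\E_{P'}u^2+1),\qquad \E_{P'}u^2\le\Lambda(\E_Pu^2+1).
\end{equation}
Then $P'$ is an anchor.
\end{lemma}

\begin{proof}
Assume $f\not\equiv0$. Let $\nu=\max(P,P')$, and define
\[
a_j=\sum_z\nu(z)f(z)^{2j},\qquad \rho_j=\sqrt{a_{j+1}/a_j}.
\]
Then $1\le a_0\le2$ and $\rho_j\le\|f\|_\infty$. By Cauchy--Schwarz, $\rho_j$ is nondecreasing. Let $\ell_0=1+\ln\Lambda\le6L$. It suffices to prove
\begin{equation}\label{eq:goal}
a_t\le2(10\ell_0)^{2t}.
\end{equation}
Indeed, $10e\ell_0\le\ell$, so Markov's inequality then gives $(P+P')\{|f|>\ell\}\le4e^{-2t}\le\tau$.

Suppose \eqref{eq:goal} fails. Since $a_t\le2\rho_t^{2t}$, we have $\rho_j>10\ell_0$ and $a_j\ge1$ for all $j\ge t$. We show that $\rho_j$ must then grow exponentially, which Lemma~\ref{lem:norms} forbids. Let $n=\lceil2\ln(10\Lambda)\rceil$. We claim that
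\begin{equation}\label{eq:growth}
\rho_{j+n}>1.1\rho_j\qquad\text{for }t\le j\le2t-n .
\end{equation}
If this fails for some $j$, put $\rho=\rho_j$ and $W=(1.1\rho)^{2n}a_j$. Then $W\ge\max(a_{j+n},1)$. The polynomials $u_\pm=f^j(f\pm\rho)^n$ are allowed in \eqref{eq:compare}. Where $f\le\ell_0$, we have $|f+\rho|\le\max(|f|,1.1\rho)$. Where $f>\ell_0$, we have $P'\le P/(e\Lambda)$. Therefore
\[
\E_{P'}u_+^2\le2W+\E_Pu_+^2/(e\Lambda).
\]
By \eqref{eq:compare}, $\E_Pu_+^2\le3\Lambda W+\E_Pu_+^2/e$, so $\E_Pu_+^2\le5\Lambda W$. Symmetrically, $\E_{P'}u_-^2\le5\Lambda W$. Now $\nu=P$ where $f\ge0$, and $\nu=P'$ elsewhere. With Jensen's inequality, this gives
\[
10\Lambda W\ge\sum_z\nu f^{2j}(|f|+\rho)^{2n}\ge\sum_z\nu f^{2j}(f^2+\rho^2)^n\ge a_j(2\rho^2)^n .
\]
Thus $(2/1.21)^n\le10\Lambda$. This contradicts the choice of $n$, because $\ln(2/1.21)>1/2$. So \eqref{eq:growth} holds, and $\rho_{2t}\ge1.1^{\lfloor t/n\rfloor}\rho_0$.

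On the other hand, the second moment of $f$ under both $P$ and $P'$ is at most $a_1\le2\rho_0^2$. Lemma~\ref{lem:norms}, applied to each of them, gives $a_{2j}\le(Cj^r\rho_0)^{4j}$ for $j\ge1$. Since $\rho_j^{2j}\le a_{2j}/a_j$ and $a_j\ge\rho_0^{2j}$, we get $\rho_j\le Cj^{2r}\rho_0$. Hence $1.1^{\lfloor t/n\rfloor}\le Ct^{2r}$. But $n\le CL\le C\sqrt t$ and $t\ge C_0$, so this is false for large $C_0$.
\end{proof}

The condition \eqref{eq:compare} is not a convex constraint on $\theta'$ in any evident way. Nevertheless, each failed test reveals a direction that points toward $\theta$.

\begin{lemma}\label{lem:anchor2}
If $\Theta$ is closed and convex with a polynomial-time projection, an anchor can be found with probability at least $1-\delta$ from $k^{O(K)}\ln(2/\delta)$ draws from $Q$, in time $(k^K\ln(2/\delta))^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{The test.} Start from any $\theta'\in\Theta$. By admissibility, the Glauber dynamics for $P'$ has spectral gap at least $c/k$, and $\min_zP'(z)\ge e^{-Ck}$. We can therefore sample from $P'$ within total variation $\xi$ in $O(k^2+k\ln(1/\xi))$ steps. Take $\xi=k^{-C_2K}$ for a large constant $C_2$. Estimate every moment $\E\chi_S$ with $|S|\le2R+r$ to within $2\xi$, once under $Q$ and in each round under the current $P'$. There will be polynomially many rounds. By Hoeffding's inequality, all estimates are accurate with probability $1-\delta$ within the stated resources.

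Let $M_Q=(\E_Q\chi_S\chi_T)_{|S|,|T|\le R}$, and define $M_{P'}$ likewise. Let $\zeta=1/(2U^2)$. The dimension of these matrices and $1/\zeta$ are both $k^{O(K)}$. Adding $\zeta\,\mathrm{Id}$ to the estimated matrices gives, for large $C_2$, matrices $A_Q$ and $A_{P'}$ that each satisfy
\[
M+\tfrac12\zeta\,\mathrm{Id}\preceq A\preceq M+\tfrac32\zeta\,\mathrm{Id}.
\]
Stop if $A_Q\preceq BA_{P'}$ and $A_{P'}\preceq BA_Q$. The coefficient vector of a polynomial $u$ has Euclidean norm at most $\|u\|_\infty$. So on stopping, \eqref{eq:sandwich} gives \eqref{eq:compare}, and $P'$ is an anchor.

\emph{The direction.} Let $\chi=(\chi_S)_{1\le|S|\le r}$, so that $f=\ip{\theta-\theta'}{\chi}+\text{const}$. Write $Q_u$ and $P'_u$ for the distributions proportional to $u^2Q$ and $u^2P'$.

Suppose the first test fails. Since $B\ge5$, we obtain a polynomial $u$ with unit coefficient vector and $\E_Qu^2\ge B\,\E_{P'}u^2+\zeta$. By Jensen's inequality and \eqref{eq:sandwich},
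\[
\E_{Q_u}f\ge-\ln\E_{Q_u}\frac{P'}{P}\ge\ln\frac{\beta\,\E_Qu^2}{\E_{P'}u^2}\ge\ln(\beta B)\ge2,
\qquad \E_{P'}f\le0 .
\]
In this case set $v=\E_{Q_u}\chi-\E_{P'}\chi$.

Suppose instead that the second test fails. We obtain $u$ with unit coefficient vector and $\E_{P'}u^2\ge B\,\E_Qu^2+\zeta$. Then
\[
\E_{P'_u}f\le\ln\frac{\E_Pu^2}{\E_{P'}u^2}\le-\ln(\beta B),
\qquad \E_Qf\ge-\ln\E_Q\frac{P'}{P}\ge\ln\beta .
\]
In this case set $v=\E_Q\chi-\E_{P'_u}\chi$. Since $\ln(\beta^2B)=2$, both cases give $\ip{\theta-\theta'}{v}\ge2$.

\emph{The update.} The denominator in the definition of $v$ is at least $\zeta$. For large $C_2$, the estimated moments therefore give a vector $\hat v$ with $\|\hat v-v\|_\infty\le1/(2\lambda k)$. As $\|\theta-\theta'\|_1\le2\lambda k$, we have $\ip{\theta-\theta'}{\hat v}\ge1$. Also $\|\hat v\|_2^2\le9N$. Replace $\theta'$ by the projection of $\theta'+\hat v/(9N)$ onto $\Theta$. As in the analysis of the perceptron, $\|\theta-\theta'\|_2^2$ decreases by at least $1/(9N)$. The procedure thus stops after at most $36\lambda^2k^2N$ updates.
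\end{proof}

\subsubsection{Part D}

\begin{lemma}\label{lem:repair}
If $P'$ is an anchor, then some $g\in\cN$ satisfies $\sum_z|\mu_g(z)-P(z)|\le\eps/17$.
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{lem:junta}, so that $\|g\|_2\le C\ell$. Every assignment to at most $K$ coordinates has $P$-probability at least $(1+e^{2\lambda})^{-K}$. Hence, for large $C_0$,
\[
\|g\|_\infty\le C\|g\|_K\le CK^r\ell\le K^{r+1}.
\]
This also bounds the coefficients of $g$, of which there are at most $(2K)^r$. Rounding them toward zero changes $g$ by at most $2^r/K$. So we may take $g\in\cN$ with
\[
\eta:=\|f-g\|_2\le C\ell/\sqrt K\le C\eps/\sqrt{C_0}.
\]
Let $q=4\ell$. Because $\eps\le L^{-r}$, Lemma~\ref{lem:norms} gives $\|f-g\|_q\le Cq^r\eta\le1/e$ for large $C_0$. By Markov's inequality,
\[
e^{2\ell}P\{|f-g|>1\}\le e^{q/2}\,e^{-(q-1)}\,Cq^r\eta\le C\eta .
\]
The points with $|f|>\ell$ contribute at most $e^\ell\tau\le e^{-K/2}$ to the sum. At the other points, $|\mu_g-P|=P\,|e^{\bar g-f}-1|$ and $|\bar g-f|\le\min(|g-f|,2\ell)$. The sum is therefore at most
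\[
e^{-K/2}+2\eta+e^{2\ell}P\{|f-g|>1\}\le C\eps/\sqrt{C_0}\le\eps/17 .\qedhere
\]
\end{proof}

The next lemma is the minimum distance method of Yatracos \cite{Yat}, stated for unnormalized measures.

\begin{lemma}\label{lem:select}
Let $\{\mu_i\}$ be finitely many finite measures, one of which, $\mu_*$, has $\|\mu_*-P\|_1\le\alpha$. Suppose that for every set $A=\{\mu_i>\mu_j\}$ we have estimates, accurate to $\alpha$, of $P(A)$ and of every $\mu_l(A)$. Let $\mu$ minimize the largest estimated discrepancy from $P$ on these sets. Then $\|\mu-P\|_1\le17\alpha$, and the normalization of $\mu$ is within total variation $17\alpha$ of $P$.
\end{lemma}

\begin{proof}
The estimated discrepancy of $\mu_*$, and hence that of $\mu$, is at most $3\alpha$. So $|\mu(A)-\mu_*(A)|\le8\alpha$ for all these sets. Using $\{\mu>\mu_*\}$ and $\{\mu_*>\mu\}$ gives $\|\mu-\mu_*\|_1\le16\alpha$. Normalizing at most doubles the $\ell_1$ distance to $P$.
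\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Find an anchor by Lemma~\ref{lem:anchor1} or Lemma~\ref{lem:anchor2}, with failure probability $\delta/2$. By Lemma~\ref{lem:repair}, we may apply Lemma~\ref{lem:select} with $\alpha=\eps/17$. There are at most $|\cN|^2$ sets $\{\bar g>\bar g'\}$. Hoeffding's inequality shows that $O(\ln(|\cN|/\delta)/\eps^2)$ unbiased draws estimate all their probabilities, and \eqref{eq:net} gives the stated $m$.

For the running time, the quantities $\mu_g(A)=\E_{P'}[e^{\bar g}\I(z\in A)]$ can be estimated from $O(e^{2\ell}\ln(|\cN|/\delta)/\eps^2)$ simulated draws from $P'$. The selection then takes time polynomial in this number, $k$ and $|\cN|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}

Given the labels, the examples are independent draws from the class-conditional distributions. Under $\cD_\beta$, the positive label has probability at least $\beta p_0$ and the negative label at least $1-p_0$. By Chernoff bounds we have enough examples of each kind for the steps below. We give each step a constant fraction of the failure probability $\delta$.

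Write
\[
L_\cD(h)=p_0\Pr_\cD[h=0\mid y=1]+(1-p_0)\Pr_\cD[h=1\mid y=0].
\]
The unbiased sample estimates $p_0$ within $\eps$. Negative examples are not filtered, so by the VC inequality the biased sample estimates the last probability within $\eps$, uniformly over $\cH$. It remains to estimate $\Pr_\cD[h=0\mid y=1]$ uniformly within $O(\eps)$, after which we minimize the estimated loss. Let $\widehat P$ be given by Theorem~\ref{thm:main}. In case (a), we use $\widehat P\{h=0\}$.

In case (b), let $w=P/Q=\beta_0/s$. Consider the weights $\tilde w=a/\tilde s$ with $\tilde s\in\cR$ and $a\in\{1,e^{-\eps},e^{-2\eps},\dots\}\cap[\beta,1]$. There are at most $|\cR|(1+L/\eps)$ of them, all bounded by $1/\beta$. One is within a factor $e^{2\eps}$ of $w$, and so has $\|\tilde wQ-P\|_1\le7\eps$. Apply Lemma~\ref{lem:select} to the measures $\tilde wQ$, estimating $P(A)$ by $\widehat P(A)$ and $(\tilde wQ)(A)$ from biased positive examples. We obtain $\hat w$ with $\E_Q|\hat w-w|=O(\eps)$.

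Retention depends only on the profile, so
\[
\Pr_\cD[h=0\mid y=1]=\E_{\cD_\beta}\big[w(z(\mathbf x))\,\I(h(\mathbf x)=0)\mid y=1\big].
\]
Replacing $w$ by $\hat w$ changes this by $O(\eps)$. By the VC inequality with a fixed weight bounded by $1/\beta$, a fresh sample of $O((d+\ln(2/\delta))/(\beta\eps)^2)$ biased positive examples estimates the result within $\eps$ for all $h\in\cH$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Fano's inequality in the following form. Let $v$ be a random parameter, and suppose each fixed output is successful with probability at most $\pi$ over $v$. Then a procedure that succeeds with probability $2/3$ needs data whose mutual information with $v$ is at least $\frac23\ln(1/\pi)-\ln2$. This information is at most the average KL divergence from the law of the data to any fixed law.

\emph{The instances.} Let $a=40\eps\le1/20$. Unmarked expectations are uniform. For $v\in\{0,\pm1\}^k$ with $t$ nonzero entries, put $Z_v=\ip vz/\sqrt t$, and let $P_v$ have density $\rho_v=\prod_i(1+av_iz_i/\sqrt t)$ with respect to the uniform distribution. Then
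\[
\E(\rho_v-1-aZ_v)^2=(1+a^2/t)^t-1-a^2\le a^4 .
\]
A classifier $h$, written with values $\pm1$, has loss $\frac12-\frac14\E[h(\rho_v-1)]$. Khintchine's inequality gives $\E|Z_v|\ge1/\sqrt2$. Comparing with the halfspace $\mathrm{sgn}\,Z_v$, a successful $h$ must satisfy
\[
\E[hZ_v]\ge1/\sqrt2-2a-4\eps/a\ge1/2 .
\]
That is, the vector $b=\E[hz]$, whose Euclidean norm is at most $1$, has $\ip bv\ge\sqrt t/2$.

\emph{The prior.} Take $t$ disjoint blocks of $M=\lfloor k/t\rfloor$ coordinates. In each block, choose one coordinate and one sign uniformly. For fixed $b$, Hoeffding's inequality in the signs bounds $\Pr[\ip bv\ge\sqrt t/2]$ by $e^{-t/8}$.

For a second bound, call $i$ heavy if $|b_i|>1/(4\sqrt t)$. There are at most $16t$ heavy coordinates, and the others contribute at most $\sqrt t/4$ to $\ip bv$. By Cauchy--Schwarz, success requires that at least $t/16$ heavy coordinates be chosen. This has probability at most $2^{16t}M^{-t/16}$. Using the first bound for $M\le2^{512}$ and the second otherwise, we get $\ln(1/\pi)\ge ct\ln(2k/t)$. For large $k$, the mutual information must therefore be at least $ct\ln(2k/t)$. Each unbiased example contributes at most $\ln\E\rho_v^2\le a^2$.

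\emph{Bound (i).} Take $t=\min\{k,\lfloor L^2/(9a^2)\rfloor\}$ and $s_v=(1-a/\sqrt t)^t/\rho_v$. Then $1\ge s_v\ge e^{-3a\sqrt t}\ge\beta$. Since $s_v\rho_v$ is a constant independent of $v$, the biased sample carries no information. Hence $ma^2\ge ct\ln(2k/t)$, and $cK_*\le t\le K_*$.

\emph{Bound (ii).} Take $t=k$. Let $F=\ln\rho_v$, let $\bar F$ be $F$ clipped to $[-L/2,L/2]$, and set $s_v=e^{-L/2-\bar F}\in[\beta,1]$. As the reference instance, take uniform positive examples with $s\equiv e^{-L/2}$. The density of $\cD_\beta$ relative to its reference version is proportional to a function $Y$ that equals $e^{F-\bar F}$ on positive examples and $1$ on negative ones. The reference mean of $Y$ is at least $1/2$, and $|Y-1|\le(1+\rho_v)\I(|F|>L/2)$. Since $\E\rho_v^4\le e^{7a^2}$, Cauchy--Schwarz bounds the $\chi^2$ divergence by $C\Pr[|F|>L/2]^{1/2}$.

Under the uniform distribution, $F$ has mean in $[-a^2,0]$ and is a sum of $k$ independent terms, each with range at most $3a/\sqrt k$. By Hoeffding's inequality, each biased example contributes at most $Ce^{-cL^2/a^2}$ to the mutual information. This proves (ii).

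Finally, an estimate of $P$ within total variation $\eps$ gives the loss of every classifier within $\eps/2$, and so yields a successful classifier. \qed

\subsection{Proof of Theorem~\ref{thm:necessary}}

In each part we construct $e^{cM}$ distributions $P_v$ that share the same $Q$, are pairwise at total variation distance at least a constant, and satisfy $\KL(P_v\|Q)\le1$. Fano's inequality then gives $m\ge cM$.

\emph{Part (a).} Let $M$ be a large power of two, and let $x_1,\dots,x_M\in\{\pm1\}^M$ be the rows of a Hadamard matrix. For $(u,x)\in\mathbb R^{2M}$, put $u'_j=(1+u_j)/2$ and
\[
H(u,x)=-4M^2\Big(\sum_ju'_j-1\Big)^2+M\sum_ju'_j\ip{x}{x_j}.
\]
On $\{\pm1\}^{2M}$, this quadratic equals $M^2$ at the $M$ points where $u'$ is the $j$th unit vector and $x=x_j$. It is at most $M^2-2M$ elsewhere. Since $4^Me^{-2M}\to0$, these $M$ points carry all but $o(1)$ of the distribution proportional to $e^H$.

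To make the interactions weak, represent each of the $2M$ variables by a block of $n$ coordinates, with $n$ odd. Let $\bar z\in[-1,1]^{2M}$ be the vector of block averages. Under the density proportional to $\exp(n\|\bar z\|_2^2)$, the blocks are independent Curie--Weiss models. Their signs are uniform and independent of their magnitudes. By Stirling's formula,
\[
\Pr\big[\,\big||\bar z_j|-\gamma\big|>\eta\,\big]\le Cn^Ce^{-cn\eta^2},
\]
where $\gamma\in(0,1)$ solves $\gamma=\tanh2\gamma$. Define
\[
Q\propto\exp\big(n\|\bar z\|_2^2+H(\bar z/\gamma)\big).
\]
On the relevant box, both $|H|$ and the Lipschitz constant of $H$ are polynomial in $M$. Choose $\eta$ to be a small enough inverse power of $M$, and then $n$ of the order of a large enough power of $M$. The deviations above remain negligible after reweighting by $e^H$, and $H$ varies by $o(1)$ within distance $\eta/\gamma$ of a vertex in the maximum norm. So under $Q$, the vector $\bar z/\gamma$ lies within $\eta/\gamma$ of the $j$th maximizer with probability $(1+o(1))/M$, uniformly in $j$.

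Let $\bar x$ be the last $M$ entries of $\bar z$. For $v\in\{\pm1\}^M$ with $\sum_jv_j=0$, put
\[
F_v=\frac1{2M^2}\sum_jv_j\ip{\bar x}{x_j}^2,\qquad P_v\propto e^{F_v}Q,\qquad s_v=e^{-1/2-F_v}.
\]
Orthogonality gives $|F_v|\le1/2$. Hence $s_v\in[1/e,1]$, the filtered law is $Q$, and $\KL(P_v\|Q)\le1$. In Assumption~\ref{ass:mrf}, the Curie--Weiss term contributes at most $2$ to each sum, and the other terms contribute at most $M^{O(1)}/n\le1$.

Under $P_v$, the $j$th neighborhood has mass proportional to $(1+o(1))e^{v_j\gamma^2/2}$. There are $e^{cM}$ balanced vectors $v$ at pairwise Hamming distance at least $M/4$, and their distributions are separated as required. The construction uses $M^{O(1)}$ coordinates. Pad with independent uniform coordinates to reach $k$.

\emph{Part (b).} Here $M=k$, and unmarked expectations are uniform. For $v\in\{\pm1\}^k$, let $Z_v=\ip vz/\sqrt k$, $P_v\propto e^{Z_v^2/8}$ and $s_v=e^{-Z_v^2/8}$. The interactions are $v_iv_j/(4k)$, so Dobrushin's condition holds with $\alpha=3/4$. The law $Q$ is uniform. The bound $\E e^{aZ_v^2}\le(1-2a)^{-1/2}$, for $0\le a<1/2$, gives $\beta_0\ge4/5$. It also shows that the density of $P_v$ has second moment at most $\sqrt2$, so $\KL(P_v\|Q)\le1$.

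By symmetry, $\E_{P_v}z_iz_j=\gamma v_iv_j$ for $i\ne j$, where
\[
(k-1)\gamma=\E_{P_v}Z_v^2-1=\beta_0\,\mathrm{Cov}\big(Z_v^2,e^{Z_v^2/8}\big)\ge\beta_0\Var(Z_v^2)/8\ge1/10 .
\]
Choose $e^{ck}$ vectors with pairwise $|\ip v{v'}|\le k/2$. For two of them,
\[
\E_{P_{v'}}Z_v^2-1=\gamma(\ip v{v'}^2-k)/k\le(k-1)\gamma/4 .
\]
So the means of $Z_v^2$ under $P_v$ and $P_{v'}$ differ by at least $3/40$. By Cauchy--Schwarz, its second moment under both is bounded by a constant. Hence $\TV(P_v,P_{v'})\ge c$. \qed

\subsection{Proof of Theorem~\ref{thm:nofloor}}

Like the list-size bound of \cite{CCKL}, this proof rests on Sudakov's inequality: if $t_1,\dots,t_M$ are $\eta$-separated in Euclidean norm and $\mathbf g$ is standard Gaussian, then $\E\max_j\ip{t_j}{\mathbf g}\ge c\eta\sqrt{\ln M}$. We also use Talagrand's inequality: a convex $a$-Lipschitz function of independent variables in $[-1,1]$ is subgaussian about its mean, with variance proxy $O(a^2)$. See \cite{BLM} for both.

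Let $\eta=\eps/17$. Suppose $\theta_1,\dots,\theta_M\in[-\lambda,\lambda]^k$ are $\eta$-separated and
\begin{equation}\label{eq:overlap}
\sum_z\min_jP_{\theta_j}(z)\ge\beta/2 .
\end{equation}
We claim that $\ln M\le CL^2\ln k/\eta^2$. Put $t_j=\theta_1-\theta_j$. Since $\sum_z\sqrt{P_{\theta_1}P_{\theta_j}}\le e^{-c\|t_j\|_2^2}$, we have $\|t_j\|_2^2\le CL$.

Let $z\sim P_{\theta_1}$ and $F=\max_j\ip{t_j}{z-\E z}$. We have
\[
\ln(P_{\theta_1}/P_{\theta_j})=\ip{t_j}{z-\E z}+\KL(P_{\theta_1}\|P_{\theta_j}),
\]
so \eqref{eq:overlap} gives $\E e^{-F}\ge\beta/2$. Talagrand's inequality gives $\E e^{-F}\le e^{-\E F+CL}$. Hence $\E F\le CL$.

Both values of each $z_i$ have probability at least $c$. We can therefore couple $z$ with a uniform sign vector $\sigma$ so that $\E[z-\E z\mid\sigma]=c\sigma$. Jensen's inequality gives $\E\max_j\ip{t_j}{\sigma}\le CL$. Writing $\mathbf g_i=|\mathbf g_i|\sigma_i$ and using the contraction principle,
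\[
\E\max_j\ip{t_j}{\mathbf g}\le\E\|\mathbf g\|_\infty\cdot CL\le CL\sqrt{\ln k}.
\]
Sudakov's inequality proves the claim.

Now fix $M=k^{O(L^2/\eps^2)}$ larger than the bound in the claim. Intersections of at most $M$ halfspaces have VC dimension $O(kM\ln M)$. With the stated biased sample size, $\widehat Q$ is within $1/(2M)$ of $Q$ on all such sets $A$, with probability at least $1-\delta/2$. Call $\theta'\in[-\lambda,\lambda]^k$ feasible if
\[
\widehat Q(A)\le P_{\theta'}(A)/\beta+1/(2M)\qquad\text{for all such }A .
\]
The true $\theta$ is feasible because $Q\le P/\beta$.

Given any $M$ feasible parameters, partition the cube according to which $P_{\theta_j}(z)$ is smallest, breaking ties by index. Each part is an intersection of at most $M$ halfspaces. Summing the corresponding $M$ inequalities gives $1\le\beta^{-1}\sum_z\min_jP_{\theta_j}(z)+1/2$, which is \eqref{eq:overlap}. A maximal $\eta$-separated set of feasible parameters therefore has fewer than $M$ elements. One of them, $\theta'$, is within $\eta$ of $\theta$. Since $\KL(P_\theta\|P_{\theta'})\le\eta^2/2$, Pinsker's inequality gives $\|P_{\theta'}-P\|_1\le\eta$. Lemma~\ref{lem:select}, with $O(\ln(M/\delta)/\eps^2)$ unbiased draws, completes the proof. \qed

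\end{document}
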